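\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem*{rem}{Remark}

\def\one{\mathbf{1}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{{\mathcal F}}

\begin{document}

\title{Identifying interacting pairs in Ising models:\\
a short proof without couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bound of Galves, Orlandi and Takahashi on
the probability of misidentifying the neighbors of a site in a partially
observed Ising model on a countable set. The proof rests on two derivative
computations, and the only result it quotes is Hoeffding's inequality. The
original statement needs a correction for sites whose score is near the
threshold, as a two-site example shows. We prove the corrected statement for
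every threshold, in the whole Dobrushin regime, with the original constants.
\end{abstract}

\section{Introduction}

In this article we return to the problem of deciding which sites of an Ising
model interact with a given site $i$. The model lives on a countable set, and
the data are $n$ independent realizations seen through a finite window.
\citet{GOT}, henceforth GOT, give each site $j$ of the window a score, which
measures how much the conditional law of the spin at $i$ changes when the spin
at $j$ is forgotten. Their estimator keeps the sites whose empirical score
exceeds a threshold $\epsilon$. Their main theorem bounds its probability of
error under Dobrushin's uniqueness condition. Our purpose is to prove this bound
in a simpler way.

One point in the statement has to be corrected. The target in GOT is the set of
sites whose true score exceeds $2\epsilon$. A site with score between $\epsilon$
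and $2\epsilon$ is outside the target, yet the estimator tends to select it. For
this reason the theorem, as printed, fails for some thresholds
(Proposition~\ref{prop:example}). The original argument tacitly assumes that all
sites outside the target have score zero. Theorem~\ref{teo:main} contains that
case, with the bound unchanged. It also covers every other threshold, once the
sites with score in $(\epsilon/2,2\epsilon]$ are allowed to go either way.

Our proof uses two facts. The first, Theorem~\ref{teo:lip}, is that a score is a
$1$-Lipschitz function of the law of the window, in the supremum norm. A single
event then controls all the scores. This replaces the separate analyses of false
positives and false negatives in GOT, with their four applications of
Bernstein's inequality. It also means that we need only compare the law of the
model with the law of its truncation, and do not have to couple their samples.
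The second fact, Theorem~\ref{teo:comp}, is this comparison. We obtain it by
writing an exact mean-field equation for each of the two models and subtracting.
This replaces the coupled Markov chains of GOT and the study of their invariant
measure. No finite-volume approximation or compactness argument is needed. As a
by-product, we get a bound with no term growing linearly in $n$.

We end with some comments on related work. The estimate in
Theorem~\ref{teo:comp} is not new. It is a case of the comparison theorem of
\citet{Dob} and \citet{Foll}, which is usually proved by resampling spins; see
\citet[Theorem 8.20]{Georgii} and \citet{RvH}. We do not use that theorem. The
idea of expressing the odds of a spin through marginals of modified models comes
from the cavity method and from the recursion of \citet{Weitz}. Our identity
\eqref{eq:meanfield} is a variant in which an integral over external fields
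takes the place of Weitz's telescoping product. \citet{BvS} use a different
interpolation to get approximate mean-field equations for ferromagnets. On the
statistical side, analyzing a test through the uniform accuracy of empirical
marginals is standard, as in \citet{BMS}, and \citet{CDKS} handle conditional
covariances through the same $2\times2$ tables that we use. Guarantees which
leave a band around the threshold undecided appear, for other estimators, in
\citet{LT}.

Section~\ref{sec:results} sets up the problem and states the results.
Section~\ref{sec:proof} contains all the proofs.

\section{Notation, definitions, and main results}\label{sec:results}

The setting is that of GOT. The set of sites $S$ is countable. For
$x\in\{-1,1\}^S$ and $F\subset S$, we write $x(F)$ for the restriction of $x$ to
$F$. For $h\in\ell^1(S)$ we put $h\cdot x=\sum_j h(j)x(j)$.

\begin{defin}
A pairwise potential is a symmetric real matrix $J$ indexed by $S$, with zero
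diagonal, such that
\[
r=\sup_{k\in S}\sum_{j\in S}|J(k,j)|<\infty .
\]
Write $J_k=J(k,\cdot)$ for its rows. A random element $X$ of $\{-1,1\}^S$ is an
Ising model with potential $J$ if, for all $k\in S$ and $s=\pm1$, almost surely
\begin{equation}\label{eq:ising}
\P\big(X(k)=s\mid X(S\setminus\{k\})\big)=\frac{1}{1+e^{-2sJ_k\cdot X}} .
\end{equation}
\end{defin}

A \emph{cylinder} is a subset of $\{-1,1\}^S$ obtained by fixing the spins at
finitely many sites, possibly none. Every cylinder has positive probability,
because \eqref{eq:ising} is at least $(1+e^{2r})^{-1}$.

\begin{defin}
A truncation class $\F=(F_k)_{k\in S}$ consists of finite subsets of $S$ such
that $k\in F_k$, and $j\in F_k$ exactly when $k\in F_j$. The truncated potential
and the truncation error are
\[
J^\F(k,j)=J(k,j)\one\{j\in F_k\},\qquad
\delta=\sup_{k\in S}\sum_{j\in S\setminus F_k}|J(k,j)| .
\]
\end{defin}

Fix a truncation class $\F$, a site $i$, and Ising models $X$ and $X^\F$ with
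potentials $J$ and $J^\F$. Let $X_1,\dots,X_n$ be independent copies of $X$. We
work with three probability measures on $\{-1,1\}^{F_i}$: the law $p$ of
$X(F_i)$, the law $p^\F$ of $X^\F(F_i)$, and the empirical law $\hat p_n$ of
$X_1(F_i),\dots,X_n(F_i)$. A measure, its marginals and its conditional
probabilities share the same letter, and a conditional probability given a null
event is taken to be $0$. We put
$\|q-q'\|_\infty=\max_{x(F_i)}|q(x(F_i))-q'(x(F_i))|$.

\begin{defin}
The score of $j\in F_i$ under a probability measure $q$ on $\{-1,1\}^{F_i}$ is
\begin{equation}\label{eq:score}
\Delta_j(q)=\max_{x(F_i)}
\big|q(x(i)|x(F_i\setminus\{i\}))-q(x(i)|x(F_i\setminus\{i,j\}))\big|\,
q(x(F_i\setminus\{i\})).
\end{equation}
For $\epsilon>0$, the interaction neighborhood of $i$ and its estimator are
\[
V^\F(i)=\{j\in F_i:\Delta_j(p^\F)>2\epsilon\},\qquad
\hat V_n(i)=\{j\in F_i:\Delta_j(\hat p_n)>\epsilon\}.
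\]
\end{defin}

Let $\mathcal G(i)=\{j:J(i,j)\ne0\}$. By \eqref{eq:ising}, for
$j\in F_i\setminus\{i\}$ the probability $p^\F(x(i)|x(F_i\setminus\{i\}))$
depends on $x(j)$ if and only if $J(i,j)\neq0$. So the sites with
$\Delta_j(p^\F)>0$ are exactly those of $\mathcal G(i)\cap F_i$, and
$V^\F(i)=\mathcal G(i)\cap F_i$ for all small $\epsilon$.

Theorem 1 of GOT asserts that, if $r<1$, then for every $\epsilon>0$
\begin{equation}\label{eq:got}
\P\big(\hat V_n(i)\ne V^\F(i)\big)\le
4\exp\Big(-\frac{n\epsilon^2}{8v+\frac43\epsilon}+2|F_i|\Big)
+\frac{n|F_i|\delta}{1-r},
\end{equation}
where
\[
v=\sup_{x(F_i)}\sup_{j\in F_i}
\Big(1-p^\F\big(x(i)|x(F_i\setminus\{i,j\})\big)\,p^\F(x(F_i))\Big).
\]
This cannot hold without some margin on both sides of the threshold.

\begin{prop}\label{prop:example}
Let $S=F_1=F_2=\{1,2\}$, $J(1,2)=1/2$, $i=1$ and $\Delta=\Delta_2(p^\F)$. If
$\epsilon\le\Delta\le2\epsilon$, then \eqref{eq:got} is false for all large $n$.
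It is also false for some $n$ and some $\epsilon>\Delta$.
\end{prop}

The step of GOT responsible for this is inequality (17) of the arXiv version. It
applies Bernstein's inequality to variables which are all centered only if
$\Delta_j(p^\F)=0$ for every $j\in F_i\setminus V^\F(i)$, that is, only if
$V^\F(i)=\mathcal G(i)\cap F_i$. To treat every threshold, we introduce the set
of borderline sites
\[
B(i)=\{j\in F_i:\epsilon/2<\Delta_j(p^\F)\le2\epsilon\}.
\]
The main theorem reads as follows.

\begin{theo}\label{teo:main}
Assume Dobrushin's condition $r<1$. Then, for all $n\ge1$ and $\epsilon>0$,
\begin{equation}\label{eq:main}
\P\big(\hat V_n(i)\setminus B(i)\ne V^\F(i)\big)\le
4\exp\Big(-\frac{n\epsilon^2}{8v+\frac43\epsilon}+2|F_i|\Big)
+\frac{n|F_i|\delta}{1-r}.
\end{equation}
Thus \eqref{eq:got} holds whenever $B(i)$ is empty, and in particular whenever
$V^\F(i)=\mathcal G(i)\cap F_i$.
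\end{theo}

Since $B(i)\subset\mathcal G(i)$, for every $\epsilon$ the right side of
\eqref{eq:main} also bounds the probability that
$V^\F(i)\subset\hat V_n(i)\subset\mathcal G(i)\cap F_i$ fails.

The first of the two facts behind Theorem~\ref{teo:main} is deterministic and
does not involve the Ising model.

\begin{theo}\label{teo:lip}
For all probability measures $q,q'$ on $\{-1,1\}^{F_i}$ and all $j\in F_i$,
\[
|\Delta_j(q)-\Delta_j(q')|\le\|q-q'\|_\infty .
\]
\end{theo}

The second one measures the effect of truncation on the law of the window.

\begin{theo}\label{teo:comp}
If $r<1$, then
\[
\|p-p^\F\|_\infty\le\eta,\qquad\text{where}\quad
\eta=\frac{|F_i|\,\delta}{2(1-r)} .
\]
\end{theo}

\begin{rem}
When $\delta>0$, the right side of \eqref{eq:main} tends to infinity with $n$.
The bound \eqref{eq:better}, from which we deduce it, tends to zero
exponentially fast as soon as $|F_i|\delta<(1-r)\epsilon$.
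\end{rem}

\section{Proof of the results}\label{sec:proof}

\section*{Proof of Proposition \ref{prop:example}}

Here $\delta=0$ and $v\le1$, so the right side of \eqref{eq:got} tends to $0$.
The two spins are centered, with covariance $\tanh\frac12$. On two sites,
$\Delta_2(q)$ is a quarter of the absolute covariance under $q$. Hence
$\Delta=\frac14\tanh\frac12$, and by the central limit theorem
$\sqrt n\,(\Delta_2(\hat p_n)-\Delta)$ has a centered, nondegenerate Gaussian
limit.

If $\Delta\le2\epsilon$, then $V^\F(1)$ is empty and the left side of
\eqref{eq:got} is $\P(\Delta_2(\hat p_n)>\epsilon)$. This tends to $1$ if
$\epsilon<\Delta$ and to $1/2$ if $\epsilon=\Delta$, which proves the first
claim. For fixed $n$, both sides of \eqref{eq:got} are right-continuous at
$\epsilon=\Delta$, which gives the second. \qed

\section*{Proof of Theorem \ref{teo:main}}

We use the following inequality of \citet{Hoeffding}.

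\medskip
\noindent{\bf Hoeffding's inequality.} If $\bar\xi$ is the average of $n$
independent random variables with values in $[0,1]$, then
$\P(|\bar\xi-\E\bar\xi|\ge t)\le2e^{-2nt^2}$ for all $t\ge0$.
\medskip

Let $A$ be the event in \eqref{eq:main}. On $A$ there is a site $j$ such that
either $\Delta_j(p^\F)\le\epsilon/2$ and $\Delta_j(\hat p_n)>\epsilon$, or
$\Delta_j(p^\F)>2\epsilon$ and $\Delta_j(\hat p_n)\le\epsilon$. In both cases
Theorems~\ref{teo:lip} and~\ref{teo:comp} give
\[
\epsilon/2<|\Delta_j(\hat p_n)-\Delta_j(p^\F)|\le\|\hat p_n-p\|_\infty+\eta .
\]
Apply Hoeffding's inequality to each of the $2^{|F_i|}$ coordinates of
$\hat p_n$. With $t=\max(\epsilon/2-\eta,0)$, we get
\begin{equation}\label{eq:better}
\P(A)\le2^{|F_i|+1}e^{-2nt^2}.
\end{equation}

It remains to compare constants. The last term of \eqref{eq:main} equals
$2n\eta$, so we may assume $2n\eta<1$. Then $2n\eta^2<1/2$. From
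$\epsilon^2/4\le(t+\eta)^2\le2t^2+2\eta^2$ we obtain
$2nt^2\ge n\epsilon^2/4-1/2$, and therefore
\[
\P(A)\le2\sqrt e\;2^{|F_i|}e^{-n\epsilon^2/4}
\le4\exp\Big(-\frac{n\epsilon^2}{4}+2|F_i|\Big).
\]
Some configuration has $p^\F(x(F_i))\le1/2$. Hence $8v\ge4$, and \eqref{eq:main}
follows. \qed

\section*{Proof of Theorem \ref{teo:lip}}

Since $\Delta_i$ vanishes identically, let $j\ne i$. Fix a configuration
$x(F_i)$. Let $a$ be its mass under $q$, and let $b,c,d$ be the masses of the
configurations obtained by flipping it at $j$, at $i$, and at both sites. Put
$s=a+b+c+d$. The quantity maximized in \eqref{eq:score} is $|g(a,b,c,d)|$, where
\[
g(a,b,c,d)=a-\frac{(a+b)(a+c)}{s},\qquad g(0,0,0,0)=0 .
\]
This is also true when $a+c=0$, as both quantities then vanish. The function $g$
is continuous on $[0,\infty)^4$, because $|g|\le s$. Away from the origin, the
numbers $\alpha=(a+b)/s$ and $\beta=(a+c)/s$ lie in $[0,1]$, and
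\[
\nabla g=\big((1-\alpha)(1-\beta),\;-(1-\alpha)\beta,\;
-\alpha(1-\beta),\;\alpha\beta\big).
\]
The absolute values of these four entries add up to $1$. By the mean value
theorem, $g$ is $1$-Lipschitz in the supremum norm. Taking the absolute value
and then the maximum over $x(F_i)$ preserves this property. \qed

\section*{Proof of Theorem \ref{teo:comp}}

For a cylinder $C$, a field $h\in\ell^1(S)$ and a site $k$, define
\[
Z(C,h)=\E\big[e^{h\cdot X}\one\{X\in C\}\big],\qquad
m_k(C,h)=\frac{\E\big[X(k)\,e^{h\cdot X}\one\{X\in C\}\big]}{Z(C,h)} .
\]
Define $Z^\F$ and $m_k^\F$ in the same way from $X^\F$, and let
\[
M=\sup_{C,h,k}|m_k(C,h)-m_k^\F(C,h)|\le2 .
\]
We show that $M\le\delta+rM$.

If $C$ fixes the spin at $k$, then $m_k(C,h)=m_k^\F(C,h)$. Otherwise, split $C$
into the cylinders $C^\pm=C\cap\{x(k)=\pm1\}$. The spins outside $k$ determine
$\one\{X\in C\}$ and $J_k\cdot X$. Given these spins, by \eqref{eq:ising}, the
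value $X(k)=1$ is $e^{2J_k\cdot X}$ times as likely as $X(k)=-1$. Hence
$Z(C^+,h)=e^{2h(k)}Z(C^-,h+2J_k)$, and so
\begin{equation}\label{eq:odds}
m_k(C,h)=\frac{Z(C^+,h)-Z(C^-,h)}{Z(C^+,h)+Z(C^-,h)}
=\tanh\Big(h(k)+\frac12\log\frac{Z(C^-,h+2J_k)}{Z(C^-,h)}\Big).
\end{equation}
By dominated convergence, the derivative of
$u\mapsto\frac12\log Z(C^-,h+2uJ_k)$ is $\sum_jJ(k,j)\,m_j(C^-,h+2uJ_k)$. This
turns \eqref{eq:odds} into the exact mean-field equation
\begin{equation}\label{eq:meanfield}
m_k(C,h)=\tanh\Big(h(k)+\sum_{j\in S}J(k,j)\int_0^1m_j(C^-,h+2uJ_k)\,du\Big).
\end{equation}

For the truncated model, \eqref{eq:odds} holds with $m^\F_k$, $Z^\F$ and
$J^\F_k$. Since $|(J_k-J_k^\F)\cdot x|\le\delta$ for every $x$, replacing
$J_k^\F$ by $J_k$ in that formula changes the logarithm by at most $2\delta$.
The same differentiation then gives, for some $\theta\in[-\delta,\delta]$,
\begin{equation}\label{eq:meanfieldF}
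m_k^\F(C,h)=\tanh\Big(\theta+h(k)
+\sum_{j\in S}J(k,j)\int_0^1m^\F_j(C^-,h+2uJ_k)\,du\Big).
\end{equation}
Subtract \eqref{eq:meanfieldF} from \eqref{eq:meanfield}. The integrands differ
by at most $M$, and $\tanh$ is $1$-Lipschitz. Thus $M\le\delta+rM$, that is,
$M\le\delta/(1-r)$.

Finally, for $s=\pm1$ we have $\P(X(k)=s\mid X\in C)=(1+s\,m_k(C,0))/2$, and
likewise for $X^\F$. Revealing the spins of $F_i$ one at a time therefore writes
$p(x(F_i))$ and $p^\F(x(F_i))$ as products of $|F_i|$ factors in $[0,1]$, with
corresponding factors differing by at most $M/2$. The two products differ by at
most $|F_i|M/2\le\eta$. \qed

\begin{thebibliography}{99}

\bibitem[Brennecke and von Soosten(2021)]{BvS}
C.~Brennecke and P.~von Soosten. On the mean-field equations for ferromagnetic
spin systems. arXiv:2103.06207, 2021.

\bibitem[Bresler et~al.(2008)]{BMS}
G.~Bresler, E.~Mossel, and A.~Sly. Reconstruction of Markov random fields from
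samples: some observations and algorithms. In \emph{APPROX-RANDOM 2008}, pages
343--356. Springer, 2008.

\bibitem[Canonne et~al.(2016)]{CDKS}
C.~Canonne, I.~Diakonikolas, D.~Kane, and A.~Stewart. Testing Bayesian networks.
arXiv:1612.03156, 2016.

\bibitem[Dobrushin(1970)]{Dob}
R.~L. Dobrushin. Prescribing a system of random variables by conditional
distributions. \emph{Theory of Probability and its Applications}, 15:458--486,
1970.

\bibitem[F\"ollmer(1982)]{Foll}
H.~F\"ollmer. A covariance estimate for Gibbs measures. \emph{Journal of
Functional Analysis}, 46:387--395, 1982.

\bibitem[Galves, Orlandi and Takahashi(2015)]{GOT}
A.~Galves, E.~Orlandi, and D.~Y. Takahashi. Identifying interacting pairs of
sites in Ising models on a countable set. \emph{Brazilian Journal of Probability
and Statistics}, 29(2):443--459, 2015. Statements and numbering are quoted from
arXiv:1006.0272, version dated December 16, 2014.

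\bibitem[Georgii(1988)]{Georgii}
H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, Berlin,
1988.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lerasle and Takahashi(2011)]{LT}
M.~Lerasle and D.~Y. Takahashi. An oracle approach for interaction neighborhood
estimation in random fields. \emph{Electronic Journal of Statistics},
5:534--571, 2011.

\bibitem[Rebeschini and van Handel(2014)]{RvH}
P.~Rebeschini and R.~van Handel. Comparison theorems for Gibbs measures.
\emph{Journal of Statistical Physics}, 157:234--281, 2014.

\bibitem[Weitz(2006)]{Weitz}
D.~Weitz. Counting independent sets up to the tree threshold. In
\emph{Proceedings of the 38th ACM Symposium on Theory of Computing}, pages
140--149, 2006.

\end{thebibliography}

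\end{document}
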